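# Quadratic functional estimation of a density by sequentially designed selection bias

Claude

*Autonomous unpublished manuscript*

We consider the problem of estimating the integrated square of a probability density function $f$, or of one of its derivatives of order $k$, from $n$ weighted observations whose weight functions may be chosen in the light of earlier observations. The density is bounded, is defined on the $d$-dimensional torus, and has known Besov smoothness $\alpha>k$. For every $q\in(1,\infty]$, and every bound of at least $2^{1-1/q}$ on the ratio of the $L^q$- and $L^1$-norms of the weights, we determine the minimax risk up to constants, except for a logarithmic gap when $\alpha=2k$. Designed bias can beat the rates that are optimal for direct data. For $\int f^2$ and $\alpha<d/4$, weights with a bounded coefficient of variation improve the rate $n^{-4\alpha/(4\alpha+d)}$ to $n^{-6\alpha/(8\alpha+d)}$, and they cannot do so without feedback. With unrestricted weights, the dimension disappears from the rates and the $L^2$ separation rate for testing uniformity is $\sqrt{\log n/n}$. In that case, the smallest information bound for $\int f^2$ is attained on every uniformly bounded, $L^2$-compact class of densities.

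**Keywords:** Besov bodies; information bound; minimax estimation; quadratic functional estimation; sequential design; weighted distributions

## 1. Introduction

Let $f$ be a probability density function (p.d.f.) and let $w$ be a known positive weight function. An observation subject to the selection bias $w$ has p.d.f.

$$g_w(y)=\frac{w(y)f(y)}{\mu_w},\qquad \mu_w=\int wf, \tag{1}$$

where $\mu_w$ is unknown (see, e.g., [1,2]). The weight is usually regarded as imposed by the sampling mechanism. In some settings, however, it is under the control of the experimenter. Adaptive cluster sampling and adaptive line transect sampling increase the search effort near earlier sightings [3,4], and umbrella sampling biases a physical system on purpose [5].

For direct data, the estimation of quadratic functionals is well understood. If $f$ has smoothness $\alpha$ in dimension $d$, the optimal rate for the integrated square of a derivative of order $k$ is

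$$n^{-1/2}+n^{-4(\alpha-k)/(4\alpha+d)}; \tag{2}$$

see Bickel and Ritov [6], Birgé and Massart [7] and Laurent [8]. Thus $\int f^2$ can be estimated at the parametric rate only when $\alpha\ge d/4$. Ritov and Bickel [9] showed that, without smoothness, its information bound is finite but unattainable.

Petsa and Sapatinas [10] studied $\int f^2$ under model (1), for one weight bounded away from $0$ and $\infty$. They showed that the adaptive rates of Laurent [11] carry over, and observed that selection bias may either raise or lower the information bound. This leads to the question of how much selection bias can help. Does it affect only constants, or can it overcome (2)?

We show that weights fixed in advance never improve on (2), whereas sequentially chosen weights can. We find the minimax rate over all designs and all estimators, as a function of the number of recorded observations and of an $L^q$-bound on the weights. It is sharp up to constants unless $\alpha=2k$. For $\int f^2$ with $\alpha<d/4$, a fixed bound on any finite moment of the weights already permits a better exponent, and a fixed bound on a moment of order $q<2$ also lowers the threshold $d/4$. We obtain the corresponding rates for the $L^2$-distance, and identify the information bound for unrestricted designs.

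The closest earlier work concerns conditional sampling from a discrete distribution, where $w$ is the indicator of an arbitrary set [12–14]. There, the total variation distance to a given distribution can be tested and estimated with a number of observations that does not depend on the size of the support. This anticipates the dimension-free character of our results for unrestricted weights. Those papers do not treat moment constraints on the weights, quadratic functionals of smooth densities, or efficiency. Our screening procedure is related to the search for rare biased coins, in which unpromising coins are abandoned early [15,16]. The bounds in [15] for an unknown proportion and bias match up to logarithmic factors. The analogous logarithm is part of our rate, and we prove that it is unavoidable.

The rest of the paper is arranged as follows. Section 2 defines the designs and gives the minimax rates and the information bound. Section 3 works out some examples. All proofs are in the Appendix.

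## 2. Estimation of quadratic functionals using designed weights

### 2.1. *Designs and classes of densities*

We work on the torus $[0,1)^d$ with Lebesgue measure. A *design* of size $n$ is a rule that selects positive integrable weights $w_1,\dots,w_n$. The weight $w_i$ is a measurable function of $Y_1,\dots,Y_{i-1}$ and of an auxiliary random variable $U$, whose law does not depend on $f$. Given these variables, $Y_i$ has p.d.f. $g_{w_i}$. Estimators and tests are functions of $U,Y_1,\dots,Y_n$. The constants $\mu_{w_i}$ are not observed.

Fix $q\in(1,\infty]$ and $B\in[2,\infty]$, where $B$ may depend on $n$, and put

$$\gamma=1-1/q,\qquad \beta=\min(\gamma,1/2).$$

**ASSUMPTION 2.1** *Every weight satisfies $\|w_i\|_q\le B^{\gamma}\|w_i\|_1$. If $B=\infty$, no restriction is imposed.*

Let $\mathcal W_n(q,B)$ be the set of such designs. The assumption says that the Rényi divergence of order $q$ of $w_i/\|w_i\|_1$ from the uniform density is at most $\log B$. For $q=2$, it bounds the squared coefficient of variation of $w_i$ by $B-1$. For $q=\infty$, it holds whenever $\sup w_i/\inf w_i\le B$, and the designs that we construct for $q=\infty$ satisfy this stronger condition.

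Let $\{1\}\cup\{\psi_{jl}:j\ge0,\ 1\le l\le D_j\}$, with $D_j=(2^d-1)2^{jd}$, be a periodized tensor-product Daubechies basis of regularity greater than $\alpha$ (see [17, Section 4.3]). For $\alpha,R>0$ and $M>1$, we consider the class of p.d.f.'s

$$\mathcal F(\alpha,R,M)=\Big\{f:\ \|f\|_\infty\le M,\ \ \sum_l\langle f,\psi_{jl}\rangle^2\le R^22^{-2j\alpha}\ \text{ for all } j\ge0\Big\}.$$

For a multi-index $\kappa$ of order $k=|\kappa|<\alpha$, let $\theta_\kappa(f)=\int(\partial^\kappa f)^2$. The case $k=0$ is $\theta=\int f^2$.

Below, $c$, $C$ and $n_0$ denote positive constants that may change at each occurrence. They may depend on $\alpha,R,M,d,\kappa,q$, on the basis and on a prescribed error probability, but never on $n$ or $B$.

### 2.2. *Minimax rates*

Define

$$\varepsilon'=(nB^{\beta})^{-2\alpha/(2\alpha+\beta d)},\qquad \varepsilon''=(n^{1+\gamma}B^{\gamma})^{-2\alpha/(4\alpha+\gamma d)},\qquad \varepsilon=\frac{\log n}{n}+\min(\varepsilon',\varepsilon''), \tag{3}$$

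with $\varepsilon'=\varepsilon''=0$ when $B=\infty$.

**THEOREM 2.1** *Let $\alpha>k$ and $\alpha\ne2k$. For all $n\ge n_0$ and all $B\in[2,\infty]$,*

$$c\Big(\frac1n+\varepsilon^{2(\alpha-k)/\alpha}\Big)\ \le\ \inf_{\mathcal W_n(q,B)}\ \inf_{\hat\theta}\ \sup_{f\in\mathcal F(\alpha,R,M)}\mathbb E\big(\hat\theta-\theta_\kappa(f)\big)^2\ \le\ C\Big(\frac1n+\varepsilon^{2(\alpha-k)/\alpha}\Big).$$

*If $\alpha=2k$, the lower bound still holds, and the upper bound holds with an additional factor $\log^4n$.*

For $\int f^2$ there is no exceptional value of $\alpha$, but the parametric term hides $\varepsilon$ once it falls below $n^{-1/2}$. The whole of (3) is visible in the problem of the $L^2$-distance.

**THEOREM 2.2** *Let $\zeta\in(0,1)$, $n\ge n_0$ and $B\in[2,\infty]$.*

*(i) For every known function $f_0$ with $0\le f_0\le M$, there are a design in $\mathcal W_n(q,B)$ and an estimator $\hat\rho$ such that*

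$$\sup_{f\in\mathcal F(\alpha,R,M)}\mathbb P\Big(\big|\hat\rho-\|f-f_0\|_2\big|>C\sqrt\varepsilon\Big)\le\zeta .$$

*(ii) For every design in $\mathcal W_n(q,B)$, and every test of $f\equiv1$ against $\{f\in\mathcal F(\alpha,R,M):\|f-1\|_2\ge c\sqrt\varepsilon\}$, the type I error and the maximal type II error add up to at least $1-\zeta$.*

The next theorem separates the roles of randomization and feedback.

**THEOREM 2.3** *The lower bounds in Theorems 2.1 and 2.2(ii) hold with $\varepsilon$ replaced by*

- *$\log n/n+\varepsilon'$, for designs in $\mathcal W_n(q,B)$ whose weights depend only on $U$;*
- *$n^{-4\alpha/(4\alpha+d)}$, for arbitrary non-random weights $w_1,\dots,w_n$.*

*Remark 2.1* The two powers in (3) come from different designs. Both divide the torus into about $\varepsilon^{-d/(2\alpha)}$ cells. The rate $\varepsilon''$ is obtained by taking a direct sample and then raising the weight on the cells that were hit. The rate $\varepsilon'$ is obtained by examining randomly chosen cells at increasing intensity, and discarding a cell with a probability that depends on what it has shown so far.

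*Remark 2.2* The logarithm in (3) is not a price for unknown smoothness, since $\alpha$ is known. A squared distance $\varepsilon$ can be carried by a proportion $\pi$ of the cells at amplitude $\sqrt{\varepsilon/\pi}$, for about $\log n$ essentially different values of $\pi$. Lemma A.3 shows that the information gathered by any design has to be shared among these values.

*Remark 2.3* For $d=1$ and $k=0$, the proofs also apply to the Haar basis, with the Haar wavelet as the bump in the lower bounds. They therefore cover the Besov bodies of [10], for densities on $[0,1]$. We do not treat adaptation to an unknown $\alpha$.

### 2.3. *The information bound for designed weights*

The efficiency result holds for a general integral functional. Let $\Gamma\in C^2[0,M]$, and put

$$\Theta(f)=\int\Gamma(f),\qquad \chi_f=\Gamma'(f)-\int\Gamma'(f)f,\qquad I_*(f)=\Big(\int|\chi_f|\,f\Big)^2 .$$

For $\theta=\int f^2$, this gives $I_*(f)=4(\int|f-\theta|f)^2$.

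**THEOREM 2.4** *Let the weights be unrestricted.*

*(i) Let $f$ be a p.d.f. with $\|f\|_\infty<M$, and let $f_t=f(1+th)$, where $h=\operatorname{sgn}\chi_f-\int f\operatorname{sgn}\chi_f$. Then, with the infimum taken over all designs and estimators,*

$$\lim_{b\downarrow0}\ \liminf_{n\to\infty}\ \inf\ \sup_{|t|\le b}\ n\,\mathbb E_{f_t}\big(\hat\Theta-\Theta(f_t)\big)^2\ \ge\ I_*(f).$$

*(ii) Let $\mathcal H$ be any class of p.d.f.'s bounded by $M$ that is relatively compact in $L^2$. There are designs and estimators, depending on $\mathcal H$, such that*

$$\limsup_{n\to\infty}\ \sup_{f\in\mathcal H}\Big\{n\,\mathbb E\big(\hat\Theta-\Theta(f)\big)^2-I_*(f)\Big\}\le0 .$$

*Remark 2.4* For a single weight bounded away from $0$ and $\infty$, we have $f=(g_w/w)/\int(g_w/w)$. The gradient of $\Theta$ with respect to $g_w$ is therefore $\mu_w\chi_f/w$, and the information bound is $\mu_w\int\chi_f^2f/w$. For $\int f^2$, it equals

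$$4\mu_w\int\frac{(f-\theta)^2f}{w}.$$

This corrects the expression $4\mu_w\int f^3/w-4\theta^2$ in [10, Theorem 2.2], whose derivation keeps $\mu_w$ fixed while $f$ varies. By the Cauchy–Schwarz inequality, the infimum of the bound over $w$ is $I_*(f)$, corresponding to $w\propto|\chi_f|$. That choice is classical in importance sampling [18]. The content of part (ii) is that the bound can be reached without any rate of smoothness, in contrast with [9].

## 3. Examples

We list the resulting rates for the root mean squared error of $\int f^2$.

| Weights | Minimax rate |
|---|---|
| Non-random | No faster than $n^{-1/2}+n^{-4\alpha/(4\alpha+d)}$ |
| Sequential, $\sup w/\inf w\le B$ | $n^{-1/2}+(n^2B)^{-2\alpha/(4\alpha+d)}$ |
| Sequential, $q=2$, fixed $B<\infty$ | $n^{-1/2}+n^{-6\alpha/(8\alpha+d)}$ |
| Sequential, unrestricted | $n^{-1/2}$ |

In the second row, a weighted observation is worth $\sqrt B$ direct observations as far as the nonparametric term is concerned. For $\alpha<d/4$, the parametric rate is attainable if and only if $B$ is at least of order $n^{(d-4\alpha)/(4\alpha)}$.

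In the third row, the improvement is due entirely to feedback. Without it, Theorem 2.3 gives back the rate (2).

For general $k$ and $q$, and fixed $B<\infty$, the parametric rate is attainable if and only if

$$\alpha\ \ge\ 2k+d\,\min\Big(\frac14,\ \frac{q-1}{2q}\Big).$$

For unrestricted weights and $\alpha\ne2k$, the rate is $n^{-1/2}+(\log n/n)^{(\alpha-k)/\alpha}$ in every dimension.

## References

[1] Y. Vardi, *Empirical distributions in selection bias models*, Ann. Statist. 13 (1985), pp. 178–205.

[2] S. Efromovich, *Density estimation for biased data*, Ann. Statist. 32 (2004), pp. 1137–1161.

[3] S.K. Thompson, *Adaptive cluster sampling*, J. Amer. Statist. Assoc. 85 (1990), pp. 1050–1059.

[4] J.H. Pollard, D. Palka, and S.T. Buckland, *Adaptive line transect sampling*, Biometrics 58 (2002), pp. 862–870.

[5] G.M. Torrie and J.P. Valleau, *Nonphysical sampling distributions in Monte Carlo free-energy estimation: Umbrella sampling*, J. Comput. Phys. 23 (1977), pp. 187–199.

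[6] P.J. Bickel and Y. Ritov, *Estimating integrated squared density derivatives: Sharp best order of convergence estimates*, Sankhyā Ser. A 50 (1988), pp. 381–393.

[7] L. Birgé and P. Massart, *Estimation of integral functionals of a density*, Ann. Statist. 23 (1995), pp. 11–29.

[8] B. Laurent, *Efficient estimation of integral functionals of a density*, Ann. Statist. 24 (1996), pp. 659–681.

[9] Y. Ritov and P.J. Bickel, *Achieving information bounds in non and semiparametric models*, Ann. Statist. 18 (1990), pp. 925–938.

[10] A. Petsa and T. Sapatinas, *Adaptive quadratic functional estimation of a weighted density by model selection*, Statistics 44 (2010), pp. 571–585.

[11] B. Laurent, *Adaptive estimation of a quadratic functional of a density by model selection*, ESAIM: Probab. Stat. 9 (2005), pp. 1–18.

[12] S. Chakraborty, E. Fischer, Y. Goldhirsh, and A. Matsliah, *On the power of conditional samples in distribution testing*, arXiv:1210.8338.

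[13] C.L. Canonne, D. Ron, and R.A. Servedio, *Testing probability distributions using conditional samples*, arXiv:1211.2664.

[14] S. Narayanan, *On distribution testing in the conditional sampling model*, arXiv:2007.09895.

[15] K. Jamieson, D. Haas, and B. Recht, *On the detection of mixture distributions with applications to the most biased coin problem*, arXiv:1603.08037.

[16] J.C.H. Lee and P. Valiant, *Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins*, in *Proceedings of the ACM–SIAM Symposium on Discrete Algorithms*, 2021.

[17] E. Giné and R. Nickl, *Mathematical Foundations of Infinite-Dimensional Statistical Models*, Cambridge University Press, New York, 2016.

[18] T.C. Hesterberg, *Advances in importance sampling*, Ph.D. Thesis, Stanford University, 1988.

[19] Ş. Nacu and Y. Peres, *Fast simulation of new coins from old*, Ann. Appl. Probab. 15 (2005), pp. 93–115.

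[20] P. Brémaud, *Point Processes and Queues: Martingale Dynamics*, Springer-Verlag, New York, 1981.

[21] R.D. Gill and B.Y. Levit, *Applications of the van Trees inequality: A Bayesian Cramér–Rao bound*, Bernoulli 1 (1995), pp. 59–79.

[22] M.B. Giles, *Multilevel Monte Carlo methods*, Acta Numer. 24 (2015), pp. 259–328.

## Appendix. Proofs

### A.1. *Proof of the upper bounds in Theorems 2.1 and 2.2*

We begin with a lemma that removes the unknown normalizing constants. Two propositions then treat a single resolution level.

An *exposure* is a bounded function $x\ge0$. To perform it is to observe a Poisson process with intensity $xf$. Its *cost* is

$$\operatorname{cost}(x)=\|x\|_1+B^{-\gamma}\|x\|_q .$$

We use the following result of Nacu and Peres [19, Theorem 2 and the remark after Definition 1]. Let $h$ be real analytic on a closed interval $I\subset(0,1)$, with values in $(0,1)$. Then a coin with success probability $h(p)$ can be simulated from independent tosses of a coin with unknown success probability $p\in I$. The number of tosses has an exponential tail, uniformly in $p\in I$.

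**LEMMA A.1** *Let $f\le M$. There is $c_0=c_0(M,q)>0$ with the following property. A bounded number of sequentially chosen exposures, of total cost at most $c_0n$, can be simulated exactly by draws whose weights satisfy Assumption 2.1. The probability that more than $n$ draws are needed is at most $e^{-c_0n}$.*

*Proof* For a non-zero exposure $x$, put $v=x/\operatorname{cost}(x)$, $b=1-2^{-\gamma}$ and $w=1+bv$. Then $\|w\|_1\ge1$ and $\|w\|_q\le1+bB^\gamma\le B^\gamma$, so $w$ is admissible. If $q=\infty$, then $1\le w\le B$. Also, $1\le\mu_w\le1+M$.

Draw $Y$ from $g_w$ and declare a success with probability $1/(2w(Y))$. This is a coin with $p=1/(2\mu_w)\in[1/(2+2M),1/2]$. Taking $h(p)=1/\{4(1+M)p\}$, we can simulate a coin with success probability $\mu_w/(2+2M)$.

A *trial* tosses the latter coin. On success, it draws a new $Y$ and keeps it with probability $bv(Y)/w(Y)$. Hence a trial produces a point in a set $S$ with probability $b'\int_Svf$, where $b'=b/(2+2M)$. A Poisson number of trials with mean $\operatorname{cost}(x)/b'$ produces a Poisson process with intensity $xf$.

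For some $\sigma=\sigma(M)>0$, the number $N$ of draws in one trial satisfies $\mathbb Ee^{\sigma N}\le2$. The number $N_x$ of draws used for $x$ therefore satisfies $\mathbb E(e^{\sigma N_x}\mid\text{past})\le e^{\operatorname{cost}(x)/b'}$. Thus $\exp\{\sum(\sigma N_x-\operatorname{cost}(x)/b')\}$ is a supermartingale over successive exposures, and

$$\mathbb P\Big(\sum N_x>n\Big)\le\exp(c_0n/b'-\sigma n).$$

The choice $c_0=\sigma b'/2$ completes the proof. ∎

Call $\varphi_1,\dots,\varphi_D$ a *localized system* if there are sets $I_l$, called cells, and a constant $K\ge1$ such that

$$|\varphi_l|\le K\,\mathbb I_{I_l},\qquad |I_l|\le K/D,\qquad \sum_l\mathbb I_{I_l}\le K .$$

For a known $f_0$ with $0\le f_0\le M$, put

$$b_l=D\int\varphi_lf_0,\qquad \delta_l=D\int\varphi_lf-b_l,\qquad \vartheta=\frac1D\sum_l\delta_l^2 .$$

These quantities are bounded. Until the end of Proposition A.2, constants depend only on $K$, $M$ and $q$.

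A *reading of size $u$* at cell $l$ is $X=u^{-1}\sum_{y\in\Pi}\varphi_l(y)-b_l$, where $\Pi$ is a Poisson process with intensity $uD\,\mathbb I_{I_l}f$. By Campbell's formula and Bernstein's inequality,

$$\mathbb EX=\delta_l,\qquad \operatorname{Var}X\le C/u,\qquad \mathbb P(|X-\delta_l|\ge z)\le2e^{-cu\min(z,z^2)}. \tag{A1}$$

Independent readings of size $u$ at $N$ chosen cells are obtained from the single exposure $uD\sum\mathbb I_{I_l}$, the sum being over those cells. Each point is assigned uniformly at random to one of the chosen cells that contain it. The cost is at most

$$Ku\{N+(D/B)^\gamma N^{1/q}\}. \tag{A2}$$

The *plain estimator* with budget $\nu$ takes two readings of size $\nu/D$ at every cell and averages their products. It costs at most $4K\nu$, is unbiased for $\vartheta$, and has variance at most

$$C(\vartheta/\nu+D/\nu^2). \tag{A3}$$

We say that $\vartheta$ can be estimated with *accuracy $(v,p)$* if there are a design in $\mathcal W_n(q,B)$, an estimator $\hat\vartheta$, and a random variable $\tilde\vartheta$ on a possibly enlarged probability space, such that:

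- $\mathbb E\tilde\vartheta=\vartheta$ and $\operatorname{Var}\tilde\vartheta\le Cv$;
- $\hat\vartheta=\tilde\vartheta$ outside an event of probability at most $Cp$, on which $\hat\vartheta=0$.

In that case,

$$\mathbb E(\hat\vartheta-\vartheta)^2\le C(v+p\vartheta^2). \tag{A4}$$

For $p\ge1/n$, it suffices to construct $\tilde\vartheta$ from exposures whose total cost exceeds $C_1\nu$ with probability at most $Cp$, where $C_1$ does not depend on the budget $\nu$. Indeed, we take $\nu=c_0n/C_1$, apply Lemma A.1, and return $0$ if the cost is about to exceed $c_0n$ or the draws run out. We may therefore replace $n$ by $\nu$ in the next two proofs.

**PROPOSITION A.1** *The quantity $\vartheta$ can be estimated with accuracy $\big(n^{-1}\{1+(D/(nB))^\gamma\},\,n^{-1}\big)$.*

*Proof* If $D\le\nu$, use the plain estimator. Otherwise, take a reading $X_l$ of size $\nu/D$ at every cell. At the $N$ cells whose Poisson process is non-empty, take a second reading $X_l'$ of size $u=\min(1,\nu B/D)^\gamma$. Let $\tilde\vartheta$ be the average of

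$$Z_l=(X_l+b_l)(X_l'-b_l)+b_l^2 .$$

At the other cells $X_l+b_l=0$, so we may compute as if $X'_l$ had been taken everywhere. Then $\mathbb EZ_l=\delta_l^2$ and $\operatorname{Var}Z_l\le CD/(\nu u)$. Hence $\operatorname{Var}\tilde\vartheta\le C/(\nu u)$.

The variable $N$ is a sum of independent indicators with mean at most $KM\nu$. Thus $N\le2KM\nu$ except with probability $C/\nu$. When this holds, (A2) bounds the cost by $C\nu+Cu(D/B)^\gamma\nu^{1/q}\le C\nu$. ∎

**PROPOSITION A.2** *Let $t\in(0,1]$, and put*

$$\bar q=\min(q,2),\qquad \lambda=\frac{(D/B)^\beta}{n},\qquad a=\frac{\log(e/t)}{n}+t\Big(\frac\lambda t\Big)^{\bar q}.$$

*Then $\vartheta$ can be estimated with accuracy $\big(a(\vartheta+t),\,a/t\big)$.*

*Proof* Note that $\nu a\ge1$. If $D\le\nu^2at$, the plain estimator suffices by (A3). Assume that $D>\nu^2at$, and set

$$m=1/t\quad\text{if } q\le2,\qquad m=1/(\nu at)\quad\text{if } q>2 .$$

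In both cases $1/(\nu at)\le m\le1/t$, so that

$$tm\le1,\qquad aDtm^2\ge1,\qquad \frac1a\Big\{\log(e/t)+\frac1{tm}\Big\}\le2\nu. \tag{A5}$$

We also have

$$(D/B)^\gamma\,m^\gamma\,(atm)^{-1/q}\le\nu. \tag{A6}$$

This is trivial if $B=\infty$. For $q\le2$, it follows from $(D/B)^\gamma=\nu\lambda$ and $a\ge\lambda^qt^{1-q}$. For $q>2$, it follows from $atm=1/\nu$ and $mD/B\le D/(B\nu\lambda^2)=\nu$.

*The procedure.* Let $u_i=2^{-i}m$. Let $H$ be the largest integer $i\ge0$ with $u_i\ge\max\{i,1/(aD)\}$; it exists by (A5). Then

$$u_H<2\max\{H+1,1/(aD)\},\qquad H\le2\log(e/t). \tag{A7}$$

The cells are treated independently, so we fix one and write $\delta=\delta_l$. Let $V$ be uniform on $(0,1)$, and let $X_H,\dots,X_1$ be independent readings of sizes $u_H,\dots,u_1$. For a constant $A\ge4$ chosen below, let $\tau$ be the largest $i\in\{1,\dots,H\}$ with $u_iX_i^2\ge Ai$, and let $\tau=0$ if there is none. Define

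$$p_H=\min\Big\{1,\frac1{aD}\Big(1+\frac1{tm^2}\Big)\Big\},\qquad p_{i-1}=\min\Big\{p_i,\frac1{aD}\Big(X_i^2+\frac1{u_i}+\frac1{tm^2}\Big)\Big\}.$$

With two further independent readings $X',X''$ of size $u_\tau$, form the Horvitz–Thompson variable

$$Z=\frac{\mathbb I\{V\le p_\tau\}}{p_\tau}\,X'X'' .$$

Let $\tilde\vartheta$ be the average of $Z$ over the cells.

The procedure runs in rounds $i=H,\dots,0$. A cell is *active* in round $i$ if $\tau\le i$ and $V\le p_i$, which is known before that round begins. To compute $Z$, only the readings at active cells need to be taken, at most three in each round.

*The variance.* Clearly $\mathbb EZ=\delta^2$, and

$$\operatorname{Var}Z\le\delta^4\,\mathbb E\Big(\frac1{p_\tau}-1\Big)+C\,\mathbb E\Big\{\frac1{p_\tau}\Big(\frac{\delta^2}{u_\tau}+\frac1{u_\tau^2}\Big)\Big\}. \tag{A8}$$

By (A5), $1/p_\tau\le aDtm^2$. We also have $1/p_\tau\le aDu_\tau$. For $\tau=0$, this follows from $tm\le1$. For $\tau\ge1$, it follows from $u_\tau\ge\max\{1,1/(aD)\}$ and $u_\tau\ge u_i$ for $i>\tau$. Consequently,

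$$\frac1{p_\tau}\Big(\frac{\delta^2}{u_\tau}+\frac1{u_\tau^2}\Big)\le aD\big\{\delta^2+\min(1/u_\tau,\,4^\tau t)\big\}.$$

If $u_\tau\delta^2\ge1$, the minimum is at most $\delta^2$. If $i\ge1$ and $u_i\delta^2<1$, the event $\{\tau=i\}$ forces $|X_i-\delta|\ge\frac12\sqrt{Ai/u_i}$. Since $u_i\ge i$, (A1) bounds its probability by $2e^{-c\sqrt A\,i/2}$. We fix $A$ so large that this is at most $8^{-i}$. The minimum then has expectation at most $\delta^2+2t$.

For the first term of (A8), suppose that $\delta\ne0$. The definition of $p_\tau$ gives

$$\frac1{p_\tau}-1\le aD\Big(1+\frac4{\delta^2}+\sum_{i=1}^Hu_i\,\mathbb I\{|X_i-\delta|>|\delta|/2\}\Big).$$

Since $\delta$ is bounded and the $u_i$ are geometric, the sum has expectation at most $2\sum_iu_ie^{-cu_i\delta^2}\le C/\delta^2$. Altogether, $\operatorname{Var}Z\le CaD(\delta^2+t)$, and so $\operatorname{Var}\tilde\vartheta\le Ca(\vartheta+t)$.

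*The cost.* Let $N_i$ be the number of active cells in round $i$. By (A2), the total cost is at most

$$3K\sum_iu_iN_i+3K(D/B)^\gamma\sum_iu_iN_i^{1/q}. \tag{A9}$$

The definitions and (A7) give

$$Du_Hp_H\le\frac2a\Big(H+1+\frac1{tm}\Big),\qquad Du_{i-1}p_{i-1}\le\frac2a\Big(u_iX_i^2+1+\frac{2^{-i}}{tm}\Big). \tag{A10}$$

We claim that $\mathbb E\sum_{i>\tau}u_iX_i^2\le CH$. The indices with $u_i\delta^2\le4AH$ contribute at most $\sum(u_i\delta^2+C)\le CH$. For any other index, $i>\tau$ implies $|X_i|<|\delta|/2<|X_i-\delta|$, so that index contributes at most $u_i\operatorname{Var}X_i\le C$. This proves the claim.

By (A5), (A7) and (A10), the variable $\sum_iu_iN_i$ has mean at most $C\nu$. It is a sum over cells of independent terms in $[0,2m]$, so its variance is at most $Cm\nu$. It therefore exceeds its mean by $\nu$ with probability at most $Cm/\nu\le Ca/t$.

Next, $u_iX_i^2<Ai$ for $i>\tau$. Hence, by (A10), on $\{\tau\le i\}$ we have

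$$Dp_i\le\bar N_i:=\frac{C_2(i+1)}{atm\,u_i}$$

for a constant $C_2\ge1$. Thus $N_i$ is bounded by the number of cells with $V\le\bar N_i/D$, which is binomial with mean at most $\bar N_i$. By Chebyshev's inequality,

$$\mathbb P(N_i>2\bar N_i)\le1/\bar N_i\le2^{-i}atm^2\le2^{-i}a/t .$$

Outside these events,

$$\sum_iu_iN_i^{1/q}\le C(atm)^{-1/q}\sum_i(i+1)u_i^\gamma\le Cm^\gamma(atm)^{-1/q}.$$

By (A6), the cost (A9) is at most $C\nu$ except with probability $Ca/t$. ∎

We now assemble the levels. Let $J$ be the largest integer with $2^{-2J\alpha}\ge\varepsilon$. For $n\ge n_0$, we have $0\le J\le C\log n$ and $2^{-2J\alpha}\le C\varepsilon$.

For each $j$, the functions $D_j^{-1/2}2^{-jk}\partial^\kappa\psi_{jl}$ form a localized system, with $K$ independent of $j$. With $f_0=0$, the associated quantity is

$$\vartheta_j=2^{-2jk}\sum_l\langle\partial^\kappa f,\psi_{jl}\rangle^2\le C2^{-2j\alpha}.$$

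The inequality holds because $\partial^\kappa$ maps $B^\alpha_{2,\infty}$ boundedly into $B^{\alpha-k}_{2,\infty}$. Moreover,

$$\theta_\kappa(f)=\mathbb I\{k=0\}+\sum_{j\ge0}2^{2jk}\vartheta_j,$$

and the terms with $j>J$ add up to at most $C\varepsilon^{1-k/\alpha}$. We allocate

$$n_j=\Big\lfloor\frac n4\big\{(j+1)^{-2}+(J-j+1)^{-2}\big\}\Big\rfloor$$

draws to level $j\le J$, so that $\sum n_j\le n$.

The scaling functions of level $J$, multiplied by $2^{-Jd/2}$, form another localized system. For it, $D=2^{Jd}$ and $\vartheta=\|P_J(f-f_0)\|_2^2$, where $P_J$ is the projection onto their span. We have $\|f-P_Jf\|_2^2\le C\varepsilon$.

*Case 1: $\varepsilon'\le\varepsilon''$.* Here $\varepsilon\ge\varepsilon'$, which implies

$$2^{J(2\alpha+\beta d)}\le nB^\beta. \tag{A11}$$

Apply Proposition A.2 at level $j$, with $n_j$ draws and $t=2^{-2j\alpha}$. By (A4), the mean squared error is at most $Cat$. With $\omega=4(k-\alpha)+\bar q(2\alpha+\beta d)$, this reads

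$$2^{4jk}\,\mathbb E(\hat\vartheta_j-\vartheta_j)^2\le C\,\frac{(j+1)2^{2j(2k-\alpha)}}{n_j}+C\,\frac{2^{j\omega}}{(n_jB^\beta)^{\bar q}} .$$

By Minkowski's inequality, it remains to add the square roots over $j\le J$.

The first terms give $Cn^{-1/2}$ if $\alpha>2k$. If $\alpha<2k$, they give $C\{(J+1)/n\}^{1/2}2^{J(2k-\alpha)}\le C\varepsilon^{1-k/\alpha}$. If $\alpha=2k$, they give $C(J+1)^{5/2}n^{-1/2}\le C\varepsilon^{1/2}\log^2n$.

If $\omega>0$, the second terms give $C2^{J\omega/2}(nB^\beta)^{-\bar q/2}$, which is at most $C2^{2J(k-\alpha)}\le C\varepsilon^{1-k/\alpha}$ by (A11). If $\omega\le0$, they give $C(J+1)^3n^{-\bar q/2}\le Cn^{-1/2}$, because $\bar q>1$.

*Case 2: $\varepsilon''<\varepsilon'$.* Put $z=nB(\varepsilon'')^{d/(2\alpha)}$. The definitions in (3) give

$$n(\varepsilon'')^2z^\gamma=1>n^{2-2\beta}(\varepsilon'')^2z^{2\beta}\ge n(\varepsilon'')^2z^{2\beta}.$$

Since $2\beta\ge\gamma$, it follows that $z<1$. Therefore, whenever $D\le C2^{Jd}$,

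$$n^{-1}\{1+(D/(nB))^\gamma\}\le Cn^{-1}z^{-\gamma}\le C\varepsilon^2. \tag{A12}$$

If $k=0$, apply Proposition A.1 to the scaling functions, with $f_0=0$. The mean squared error is at most $C\varepsilon^2$. If $k\ge1$, apply it at each level $j\le J$. By (A12) and the choice of $n_j$, the root mean squared error of the sum is at most

$$C\sum_{j\le J}2^{2jk}(J-j+1)^2\varepsilon\le C\varepsilon^{1-k/\alpha}.$$

This proves the upper bounds in Theorem 2.1.

For Theorem 2.2(i), use the scaling functions with the given $f_0$. In Case 1, (A11) gives $\lambda\le C\varepsilon$. Apply Proposition A.2 with $t=C_3\varepsilon$, where $C_3\ge1$. Then $a\le C\varepsilon$, with a constant independent of $C_3$. Hence the exceptional event has probability at most $\zeta/2$ once $C_3$ is large. In Case 2, apply Proposition A.1 and (A12).

In both cases, $\operatorname{Var}\tilde\vartheta\le C\varepsilon(\vartheta+\varepsilon)$. Furthermore,

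$$\Big(\sqrt{\tilde\vartheta_+}-\sqrt\vartheta\Big)^2\le\min\big\{|\tilde\vartheta-\vartheta|,\ (\tilde\vartheta-\vartheta)^2/\vartheta\big\}.$$

Using the first bound for $\vartheta\le\varepsilon$ and the second otherwise, we see that the left-hand side has expectation at most $C\varepsilon$. Set $\hat\rho=(\hat\vartheta_++\|f_0-P_Jf_0\|_2^2)^{1/2}$. Since $\|P_Jf-f_0\|_2^2=\vartheta+\|f_0-P_Jf_0\|_2^2$, we have

$$\big|\hat\rho-\|f-f_0\|_2\big|\le\Big|\sqrt{\hat\vartheta_+}-\sqrt\vartheta\Big|+\|f-P_Jf\|_2 .$$

Markov's inequality completes the proof. ∎

### A.2. *Proof of the lower bounds in Theorems 2.1–2.3*

Fix a non-zero $\varphi\in C_c^\infty((0,1)^d)$ with $\int\varphi=0$ and $|\varphi|\le1$. Divide the torus into $D=2^{Jd}$ dyadic cubes $I_l$, and let $\varphi_l$ be the copy of $\varphi$ on $I_l$ with the same height. As in [6,7], we use random perturbations

$$f_\xi=1+\delta\sum_l\xi_l\varphi_l,\qquad 0<\delta\le1/2,$$

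where the $\xi_l\in\{-1,0,1\}$ are independent. If a proportion $\pi'$ of them are non-zero, then

$$\|f_\xi-1\|_2^2=\pi'\delta^2\|\varphi\|_2^2,\qquad \theta_\kappa(f_\xi)-\theta_\kappa(1)=2^{2Jk}\pi'\delta^2\|\partial^\kappa\varphi\|_2^2 . \tag{A13}$$

Interpolation between $L^2$ and a Sobolev space of integer order shows that the $B^\alpha_{2,\infty}$-norm of $f_\xi-1$ is at most $C2^{J\alpha}\|f_\xi-1\|_2$. Hence $f_\xi\in\mathcal F(\alpha,R,M)$ if $\delta\le M-1$ and $\pi'\delta^2\le c2^{-2J\alpha}$.

The normalizing constants prevent the likelihood from factorizing over the cubes. We restore the factorization by enlarging the experiment. Scale the weights so that $\|w_i\|_1=1$. Together with $Y_i$, reveal a conditionally independent exponential waiting time with rate $\mu_{w_i}$, and let $T_i$ be the partial sums of these times.

The marked point process $(T_i,Y_i)_{i\le n}$ has predictable intensity $w(s,y)f(y)$, where $w(s,\cdot)=w_i$ for $s\in(T_{i-1},T_i]$; see [20]. Let $\mathbb P_0$ correspond to $f\equiv1$. Under $\mathbb P_0$, the $T_i$ are the arrival times of a unit-rate Poisson process, so that $\mathbb E_0T_n=n$.

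For $s\le T_n$, define

$$W_l(s)=\int_{I_l}w(s,y)\,dy,\qquad S_l(s)=\sum_{T_i\le s}\varphi_l(Y_i)-\int_0^s\!\!\int w\varphi_l .$$

Then $\sum_lW_l=1$, and $S_l$ is a $\mathbb P_0$-martingale. Let $\Psi(x)=x-\log(1+x)$, so that $x^2/3\le\Psi(x)\le x^2$ for $|x|\le1/2$. The likelihood ratio process $L_l^x$ of the density $1+x\varphi_l$ satisfies

$$\log L_l^x(s)=xS_l(s)-\sum_{T_i\le s}\Psi(x\varphi_l(Y_i)). \tag{A14}$$

The likelihood ratio of $f_\xi$ is $\prod_lL_l^{\delta\xi_l}$. The Kullback–Leibler divergence from $\mathbb P_0$ to the mixture over $\xi$ is thus

$$\mathcal K=-\sum_l\mathbb E_0\log\Lambda_l(T_n),\qquad \Lambda_l=\mathbb E_{\xi}L_l^{\delta\xi_l}.$$

Finally, let $\bar W_l=\sum_{i\le n}\int_{I_l}w_i$.

**LEMMA A.2** *Let $\xi_l$ be a symmetric random sign for $l$ in a fixed set $\mathcal L$, and zero otherwise. For every design in $\mathcal W_n(q,B)$,*

$$\mathcal K\le C\delta^4\big\{n^{1+\gamma}(B/D)^\gamma+n^2(B/D)^{2\beta}\big\}. \tag{A15}$$

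*If the weights depend only on $U$, then*

$$\mathcal K\le C\delta^4\,\mathbb E_0\sum_{l\in\mathcal L}\bar W_l^2\le C\delta^4n^2(B/D)^{2\beta}. \tag{A16}$$

*Proof* For $l\in\mathcal L$, let $\bar\xi_l=(L_l^\delta-L_l^{-\delta})/(L_l^\delta+L_l^{-\delta})$ and $\Xi_l=\sup_{s\le T_n}\bar\xi_l(s)^2$. At time $T_i$, the process $\Lambda_l$ is multiplied by $1+\delta\bar\xi_l(T_i-)\varphi_l(Y_i)$. Between jumps, its logarithm has derivative $-\delta\bar\xi_l\int w\varphi_l$. By compensation,

$$-\mathbb E_0\log\Lambda_l(T_n)=\mathbb E_0\int_0^{T_n}\!\!\!\int w\,\Psi(\delta\bar\xi_l\varphi_l)\le\delta^2\,\mathbb E_0\int_0^{T_n}\bar\xi_l(s-)^2W_l(s)\,ds .$$

Since the arrivals have unit rate, the last expectation equals $\mathbb E_0\sum_i\bar\xi_l(T_i-)^2W_l(T_i)$. Hence

$$\mathcal K\le\delta^2\,\mathbb E_0\sum_{l\in\mathcal L}\bar W_l\,\Xi_l. \tag{A17}$$

Let $N_l$ be the number of observations in $I_l$. By (A14), $\bar\xi_l=\tanh(\delta S_l+E_l)$ with $|E_l|\le\delta^3N_l$. As $|\tanh(x+y)|\le|x|+\min(1,|y|)$, we obtain $\Xi_l\le2\delta^2\sup S_l^2+2\delta^3N_l$. The quadratic variation of $S_l$ is at most $N_l$. For $r\ge1$, the Burkholder–Davis–Gundy inequality therefore gives $\mathbb E_0\Xi_l^r\le C\delta^{2r}\mathbb E_0N_l^r$.

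An observation in $I_l$ increases the $r$th power of the running count by at most $r(N+1)^{r-1}$, where $N$ is the count before it. Conditioning on the past gives $\mathbb E_0N_l^r\le r\,\mathbb E_0\{\bar W_l(N_l+1)^{r-1}\}$. By Young's inequality,

$$\mathbb E_0\Xi_l^r\le C\delta^{2r}\,\mathbb E_0(\bar W_l+\bar W_l^r). \tag{A18}$$

Each vector $(\int_{I_l}w_i)_l$ has $\ell^1$-norm one and, by Hölder's inequality, $\ell^q$-norm at most $(B/D)^\gamma$. Interpolation and the monotonicity of $\ell^p$-norms give

$$\|\bar W\|_{\ell^p}\le n(B/D)^{\min(\gamma,\,1-1/p)},\qquad1\le p\le\infty. \tag{A19}$$

Take $r=1/\gamma$, the exponent conjugate to $q$. Then (A17)–(A19), with the inequalities of Hölder and Jensen, yield

$$\mathcal K\le\delta^2n(B/D)^\gamma\Big(\sum_{l\in\mathcal L}\mathbb E_0\Xi_l^r\Big)^\gamma\le C\delta^4n(B/D)^\gamma\big\{n^\gamma+n(B/D)^{\min(\gamma,1-\gamma)}\big\}.$$

This is (A15), because $\gamma+\min(\gamma,1-\gamma)=2\beta$.

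If the weights depend only on $U$, condition on $U$, so that $\bar W_l$ is constant. Then (A17) and (A18) with $r=1$ give the first inequality in (A16). The second is (A19) with $p=2$. ∎

**LEMMA A.3** *Let $\eta>0$ and $2^H\sqrt\eta\le1/2$. For $j=1,\dots,H$, let $\mathcal K_j$ be the divergence obtained when $\delta=\delta_j=2^j\sqrt\eta$ and the $\xi_l$ are Bernoulli with mean $\pi_j=4^{-j}$. For every design, with no restriction on the weights,*

$$\sum_{j=1}^H\mathcal K_j\le240\,n\eta .$$

*Proof* Fix $j$ and $l$, and write $\pi=\pi_j$, $\delta=\delta_j$ and $L=L_l^\delta$. Since $\mathbb E_0L(T_n)=1$,

$$-\mathbb E_0\log\Lambda_l(T_n)=\mathbb E_0F(L(T_n)),\qquad F(x)=\Psi(\pi(x-1)).$$

Let $G$ be the convex $C^1$ function on $[0,\infty)$ with

$$G(1)=G'(1)=0,\qquad G''=4\pi^2\,\mathbb I_{[0,4]}+\pi\,\mathbb I_{[3,4]} .$$

We have $F(1)=F'(1)=0$ and $F''\le4\pi^2$, while $F'\le\pi\le G'$ on $[4,\infty)$. Hence $F\le G$. Compensation, localization and Fatou's lemma give

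$$\mathbb E_0G(L(T_n))\le\mathbb E_0\int_0^{T_n}\!\!\!\int w\,\big\{G(L(1+\delta\varphi_l))-G(L)-\delta\varphi_lLG'(L)\big\}.$$

The expression in braces vanishes outside $I_l$. On $I_l$, it is at most

$$\tfrac12\delta^2L^2\sup_{[L/2,\,3L/2]}G''\le32\,\delta^2\big(4\pi^2+\pi\,\mathbb I\{2\le L\le8\}\big).$$

As $\pi\delta^2=\eta$, we obtain

$$\mathcal K_j\le32\eta\,\mathbb E_0\sum_l\int_0^{T_n}\big(4\pi_j+\mathbb I\{2\le L_l^{\delta_j}(s)\le8\}\big)W_l(s)\,ds. \tag{A20}$$

We claim that, for every $l$, every $s$ and every sample path, the indicator in (A20) equals one for at most six values of $j$. Write $S=S_l(s)$ and $Q=\sum_{T_i\le s}\varphi_l(Y_i)^2$. By (A14),

$$\delta S-\delta^2Q\le\log L_l^\delta(s)\le\delta S-\delta^2Q/3 .$$

Let $\delta^*$ be the largest $\delta_j$ for which the indicator equals one, if there is any. Then $\delta^*Q\le3S$. For $\delta\le\delta^*/8$, it follows that

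$$\tfrac58\,\delta S\le\log L_l^\delta(s)\le\delta S .$$

For such $\delta$, the indicator can equal one only if $\log2\le\delta S\le4.8\log2$, which allows at most three values of $j$. Together with $\delta^*$, $\delta^*/2$ and $\delta^*/4$, this proves the claim.

Summing (A20) over $j$ now gives $\sum_j\mathcal K_j\le32\eta\,(4/3+6)\,\mathbb E_0T_n\le240n\eta$. ∎

We can now prove the lower bounds. For a target value $\epsilon>0$, let $J$ be the largest integer with $2^{-2J\alpha}\ge\epsilon$, so that $D$ is of order $\epsilon^{-d/(2\alpha)}$. Let $c_1$ be a small constant. We use four priors.

(a) For $\epsilon=\min(\varepsilon',\varepsilon'')$ and $B<\infty$, put random signs on all cubes, with $\delta^2=c_1\epsilon$. By (3), both $\epsilon^2n^{1+\gamma}(B/D)^\gamma$ and $\epsilon^2n^2(B/D)^{2\beta}$ are bounded. Hence (A15) gives $\mathcal K\le Cc_1^2$.

(b) For $\epsilon=\varepsilon'$, $B<\infty$ and weights depending only on $U$, the same construction and (A16) give $\mathcal K\le Cc_1^2$.

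(c) For $\epsilon=n^{-4\alpha/(4\alpha+d)}$ and non-random weights, take $\delta^2=c_1\epsilon$ and $\mathcal L=\{l:\bar W_l\le2n/D\}$. This set contains at least half of the cubes. By (A16), $\mathcal K\le C\delta^4n^2/D\le Cc_1^2$.

(d) For $\epsilon=\log n/n$, take $\eta=c_1\epsilon$, and let $H$ be the largest integer with $4^H\le\min(D,n)^{1/2}$. Then $H\ge c\log n$ and $\delta_H\to0$. By Lemma A.3, some $j$ has $\mathcal K_j\le Cc_1$. Since $\pi_jD\ge\sqrt D\to\infty$, the proportion of non-zero $\xi_l$ lies in $[\pi_j/2,2\pi_j]$ with probability tending to one.

Choose $c_1$ small enough and $n\ge n_0$. By Pinsker's inequality, each mixture is within total variation distance $\zeta/2$ of $\mathbb P_0$. By (A13), with prior probability at least $1-\zeta/2$,

$$f_\xi\in\mathcal F(\alpha,R,M),\qquad \|f_\xi-1\|_2^2\ge c\epsilon,\qquad \theta_\kappa(f_\xi)-\theta_\kappa(1)\ge c\epsilon^{1-k/\alpha}.$$

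Every test of $f\equiv1$ against these densities therefore has total error at least $1-\zeta$. Taking $\zeta=1/2$ and thresholding an estimator shows that its maximal mean squared error is at least $c\epsilon^{2(\alpha-k)/\alpha}$. Using the larger of the two values of $\epsilon$ in (a) and (d) gives the bounds in terms of $\varepsilon$. Cases (b)–(d) give those of Theorem 2.3.

It remains to obtain the term $1/n$. Consider the two densities $1+(t_0\pm c_1n^{-1/2})\varphi$, with $t_0>0$ small and fixed. Their values of $\theta_\kappa$ differ by a quantity of order $n^{-1/2}$. For every weight, the ratio of the two weighted densities is $1+O(c_1n^{-1/2})$, uniformly. By the chain rule, the divergence between the two laws of the data is at most $Cc_1^2$ under any design. The two-point bound completes the proof. ∎

### A.3. *Proof of Theorem 2.4*

(i) Given the past, the score of one draw with respect to $t$ is $h/(1+th)$ minus its conditional mean. The function $h$ has oscillation at most $2$, and $|h|\le2$. For small $t$, the conditional variance of the score is therefore at most $(1-2|t|)^{-4}$, whatever the weight.

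The scores are martingale differences, so the Fisher information of any design is at most $n(1-2|t|)^{-4}$. The map $t\mapsto\Theta(f_t)$ is continuously differentiable, with derivative $\int|\chi_f|f$ at $0$. For a smooth prior density on $[-b,b]$ that vanishes at the endpoints and has finite Fisher information $I_b$, the van Trees inequality [21] bounds the Bayes risk from below by

$$\frac{\big(\text{prior mean of } \partial_t\Theta(f_t)\big)^2}{n(1-2b)^{-4}+I_b}.$$

The assertion follows on letting $n\to\infty$ and then $b\downarrow0$.

(ii) Fix $\eta\in(0,1/4)$. Constants now depend only on $\Gamma$ and $M$, while $O(\cdot)$ and $o(\cdot)$ terms may depend on $\eta$ and are uniform over $\mathcal H$. Extend $\Gamma$ to $\mathbb R$ with bounded second derivative. We use three stages.

*Stage 1.* From $\lfloor\eta n\rfloor$ direct draws, form a dyadic histogram with about $\sqrt n$ cells. Let $\hat f\in\mathcal H$ be the element closest to it in a finite $n^{-1}$-net of $\mathcal H$. By compactness, $\mathbb E\|\hat f-f\|_2^2=o(1)$. Writing $\Delta(x,y)=\Gamma(x)-\Gamma(y)-\Gamma'(y)(x-y)$, we have

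$$\Theta(f)=\int\{\Gamma(\hat f)-\hat f\,\Gamma'(\hat f)\}+\int\Gamma'(\hat f)f+\int\Delta(f,\hat f). \tag{A21}$$

The first term is known. We estimate the other two conditionally on $\hat f$.

*Stage 2.* Take $n'=n-2\lfloor\eta n\rfloor$ draws with $w=|\chi_{\hat f}|+\eta$. Estimate the second term of (A21) by

$$\frac{\sum_i\Gamma'(\hat f(Y_i))/w(Y_i)}{\sum_i1/w(Y_i)} .$$

The weight is bounded above and below, so the usual expansion of a ratio shows that $n'$ times the conditional mean squared error equals

$$\mu_w\int\Big(\Gamma'(\hat f)-\int\Gamma'(\hat f)f\Big)^2\frac fw+O(n^{-1/2}).$$

The leading term differs by $O(\|\hat f-f\|_2)$ from its value at $\hat f=f$, which is

$$\Big(\int|\chi_f|f+\eta\Big)\int\frac{\chi_f^2\,f}{|\chi_f|+\eta}\le I_*(f)+C\eta .$$

*Stage 3.* Choose a dyadic partition into $D$ cubes $I_l$, so fine that every member of $\mathcal H$ is within $L^2$-distance $1/n$ of its piecewise constant projection. Let $f_l$ and $\hat f_l$ denote averages over $I_l$. Then

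$$\int\Delta(f,\hat f)=\frac1D\sum_l\Delta(f_l,\hat f_l)+O(1/n).$$

We estimate this average by antithetic multilevel Monte Carlo (see [22]). Use the readings of Section A.1 with $\varphi_l=\mathbb I_{I_l}$, $f_0=0$ and $q=B=\infty$. A reading of size $u\ge1$ has mean $f_l$, cost $u$, and fourth central moment at most $C/u^2$.

Let $m=\eta^{-3}$, and choose $l$ uniformly at random. Put $Z_0=\Delta(X,\hat f_l)$, where $X$ is a reading of size $m$ at $l$. For $i\ge1$, put

$$Z_i=\Gamma\Big(\frac{X+X'}2\Big)-\frac{\Gamma(X)+\Gamma(X')}2,$$

where $X,X'$ are independent readings of size $2^{i-1}m$ at $l$. Their average is a reading of size $2^im$, so the expectations telescope:

$$\sum_{i=0}^H\mathbb EZ_i=\frac1D\sum_l\Delta(f_l,\hat f_l)+O(2^{-H}).$$

Since $\Gamma''$ is bounded,

$$\mathbb EZ_0^2\le C(\|f-\hat f\|_2^2+m^{-2}),\qquad \mathbb EZ_i^2\le C4^{-i}m^{-2}\quad(i\ge1).$$

Take $2^H$ of order $n^{2/3}$ and $\nu=c\eta n$. For each $i\le H$, average $\lceil\nu2^{-3i/2}/m\rceil$ independent copies of $Z_i$, and add these averages. The bias is $O(n^{-2/3})$, and the variance is at most

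$$\frac C\nu\Big(m\|f-\hat f\|_2^2+\frac1m\Big).$$

The cost is at most $C\nu+2^{H+1}m$. If $c$ is small and $n$ is large, Lemma A.1 shows that the remaining $\lfloor\eta n\rfloor$ draws suffice, except with exponentially small probability. On that exceptional event we return $0$. After averaging over $\hat f$, the mean squared error of Stage 3 is at most $\{C\eta^2+o(1)\}/n$.

By (A21) and Minkowski's inequality, the resulting estimator satisfies

$$n\,\mathbb E\big(\hat\Theta-\Theta(f)\big)^2\le I_*(f)+C\eta+o(1),$$

uniformly over $\mathcal H$. Letting $\eta$ tend to zero sufficiently slowly with $n$ completes the proof of Theorem 2.4. ∎
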